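\documentclass[11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\re}{Re}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\begin{frontmatter}

\title{Simultaneous controllability of finite-dimensional linear fractional systems of uncertain order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the Caputo system $\partial_t^\alpha x=Ax+Bu$ when the matrices are known and the order $\alpha$ is only known to lie in a compact subset of $(0,1]$. We ask whether one control can steer all these systems uniformly close to prescribed targets. The Kalman rank condition does not involve $\alpha$, yet it is not sufficient, and the additional obstructions are arithmetic. For arbitrary $(A,B)$, we characterize controllability on all compact sets of orders by a finite rank condition and by a test of Hautus type. The Kalman condition suffices if $A$ is invertible and no quotient of two distinct eigenvalues is a root of unity. We also show that a failure of controllability inside an open set of orders is always witnessed by finitely many rational orders. This yields a critical ratio: the system is controllable on $[a,b]$ if $b/a$ is below it, and is not if $b/a$ is above it. For instance, the third-order Butterworth filter is controllable on $[a,b]$ if and only if $b<3a$. Finally, we exhibit a different obstruction for an order uniformly distributed on $(0,1)$.
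\end{abstract}

\end{frontmatter}

\section{Introduction}

The order of a fractional model is usually fitted to data, so it is rarely known better than the coefficients. It is therefore natural to look for open-loop controls that do not depend on it. Consider the family of systems
\begin{equation}\label{sys}
\begin{cases}
\partial_t^\alpha x_\alpha(t)=Ax_\alpha(t)+Bu(t), & t>0,\\
x_\alpha(0)=x_{0,\alpha},
\end{cases}
\qquad \alpha\in\mathfrak S,
\end{equation}
where $\mathfrak S\subset(0,1]$ is compact, $\partial_t^\alpha$ is the Caputo derivative, and $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are fixed. The state space is $H=\mathbb R^n$, the control space is $U=\mathbb R^m$, and $u$ is independent of $\alpha$.

Boutaayamou, Et-tahri and Maniar \cite{BEM} study fractional systems with a known order and uncertain matrices. Their starting point is that a single system is controllable if and only if
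\begin{equation}\label{Kalman}
\rank[B\;\;AB\;\cdots\;A^{n-1}B]=n.
\end{equation}
This condition is the same for every order. Can the control also be the same for every order? Exact simultaneous controllability fails for infinite $\mathfrak S$, by the compactness argument used in \cite{BEM}. We therefore say that \eqref{sys} is \emph{controllable on $\mathfrak S$} in time $T$ if
\begin{equation}\label{def}
\forall x_0,x_1\in C(\mathfrak S;H),\ \forall\varepsilon>0,\ \exists u\in L^\infty(0,T;U),\quad
\max_{\alpha\in\mathfrak S}|x_\alpha(T;x_{0,\alpha};u)-x_{1,\alpha}|<\varepsilon .
\end{equation}

The answer can be negative, even for a stable matrix with simple eigenvalues. Take a controllable single-input pair with characteristic polynomial $(z+1)(z^2+z+1)$, that is, the third-order Butterworth filter. In suitable coordinates, the solutions starting from rest satisfy
\begin{equation}\label{law}
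x^1_\alpha(t)-x^2_\alpha(t)+2x^2_{2\alpha}(t)-3x^1_{3\alpha}(t)=0,\qquad 0<\alpha\le\tfrac13,
\end{equation}
whatever the control.

In this work, we show that finite identities of this kind decide the problem on every open set of orders. Theorem \ref{finite} states that \eqref{sys} is controllable on all compact subsets of a relatively open set $O\subset(0,1]$ if and only if it is controllable on all finite subsets of $O\cap\mathbb Q$. Consequently, each pair has a critical ratio $\mathfrak r(A,B)\in[1,\infty]$ such that
\[
\frac ba<\mathfrak r(A,B)\ \Longrightarrow\ \text{controllability on }[a,b]\ \Longrightarrow\ \frac ba\le\mathfrak r(A,B).
\]
Under \eqref{Kalman} one has $\mathfrak r(A,B)\ge n/(n-1)$, and this bound is attained (Proposition \ref{small}).

Theorem \ref{main} characterizes the pairs that are controllable on every compact set of orders. One criterion is the rank of an explicit finite matrix of Dirichlet polynomials. The other extends the Hautus test. For invertible $A$, it forbids the nontrivial identities
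\begin{equation}\label{resonance}
\sum_{j}\frac{y_jB}{z^{q_j}-\lambda_j}\equiv0,\qquad y_jA=\lambda_jy_j,\quad q_j\in\mathbb N,
\end{equation}
whereas the classical test forbids only those with one term. In particular, \eqref{Kalman} suffices if $A$ is invertible and no quotient of two distinct eigenvalues is a root of unity (Corollary \ref{generic}). These results concern orders bounded away from zero. Proposition \ref{zero} shows that this restriction matters.

The main difficulty is the passage from finitely many orders to a continuum. An eigenvalue $\lambda\neq0$ gives poles of $w\mapsto(\ee^{\alpha w}I-A)^{-1}$ at $w=(\log\lambda+2\pi ik)/\alpha$. For eigenvalues on the unit circle, these poles all lie on one line and sweep overlapping segments as $\alpha$ varies. The modes therefore cannot be separated by the location of their poles. We use instead an independence theorem for arithmetic functions over the ring of compactly supported measures (Theorem \ref{indep}).

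\subsection{Related literature}

The criterion \eqref{Kalman} for fractional systems goes back to Matignon and d'Andr\'ea-Novel \cite{MA}. Averaged and simultaneous controllability of ordinary differential equations were studied in \cite{Z,LZ}. The closest work to ours is \cite{BEM}, which extends these studies to a fixed fractional order and leaves approximate simultaneous controllability for future work.

For ordinary differential equations with parameter-dependent matrices, property \eqref{def} is called uniform ensemble controllability. Sufficient conditions based on spectral separation and complex approximation are given in \cite{HS,DS}. Chen \cite{C} proved that the property fails for real-analytic families with two or more parameters. These works rely on one multiplication operator generating the whole family, a structure that is absent when the order varies.

Several ingredients of our proofs have precedents in other fields. Identities such as \eqref{law} come from the distribution relations of Kubert, studied for polylogarithms by Milnor \cite{M}. The expansion of periodic sequences in primitive characters appears in \cite{SW}. Linear independence of $L$-functions over Dirichlet series involving finitely many primes is proved in \cite{KMP}. Theorem \ref{indep} is a statement of that type whose coefficients need not be discrete. Its proof adapts the cutting argument that produces finitely supported eigenfunctions of aperiodic operators \cite{KLS}, together with a dimension count in the spirit of Landau \cite{L}. We are not aware of an earlier characterization of \eqref{def} for general pairs $(A,B)$.

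\subsection{Contents}

Section \ref{S2} fixes the notation and recalls the classical tools. Section \ref{S3} turns controllability into a convolution equation. Section \ref{S4} analyzes this equation and proves the main results. Section \ref{S5} treats three examples, including the linearized R\"ossler system, and Section \ref{S6} concludes.

\section{Preliminaries}\label{S2}

We write $\mathbb N=\{1,2,\dots\}$, and $\mathbb Q_+$ for the multiplicative group of positive rationals.

\subsection{Overview of multiplicative convolution}

The complex Radon measures on $(0,\infty)$ that vanish near $0$ form a commutative ring under multiplicative convolution, for which $\delta_a*\delta_b=\delta_{ab}$. We call $\delta_a*\nu$ a \emph{dilate} of $\nu$. For a scalar or matrix sequence $f$ on $\mathbb N$, we put
\[
[f]=\sum_{k\ge1}f(k)\delta_k .
\]
Let $\mathcal M_c$ be the subring of compactly supported measures, and let $\mathcal D\subset\mathcal M_c$ consist of the $[f]$ with $f$ scalar and finitely supported. The Mellin transform $\widehat\nu(s)=\int\alpha^{-s}\,d\nu(\alpha)$ is an injective ring homomorphism from $\mathcal M_c$ to the entire functions. Hence $\mathcal M_c$ and $\mathcal D$ are integral domains.

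\begin{lemma}\label{ranklemma}
Let $P$ be a matrix over $\mathcal D$ with $d$ rows. If $\rank\widehat P(s)=d$ for some $s\in\mathbb C$, then $\nu*P=0$ has no nonzero solution in $\mathcal M_c^{1\times d}$. Otherwise it has a nonzero solution in $\mathcal D^{1\times d}$.
\end{lemma}

\begin{proof}
In the first case the rank is $d$ on an open set, on which $\widehat\nu$ must vanish. In the second case all $d\times d$ minors of $P$ are zero. The rows are then dependent over the fraction field of $\mathcal D$, and we clear denominators.
\end{proof}

\subsection{Overview of number theory concepts}

We use three classical theorems.
\begin{itemize}
\item \emph{Kronecker.} If the coordinates of $\omega\in\mathbb R^r$ are linearly independent over $\mathbb Q$, then $\{\xi\omega:\xi\ge1\}$ is dense in $\mathbb R^r/\mathbb Z^r$.
\item \emph{Dirichlet.} Each invertible residue class modulo $N$ contains infinitely many primes.
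\item \emph{Skolem--Mahler--Lech} \cite{Le}. Let $\rho_1,\dots,\rho_l\in\mathbb C^*$, with $\rho_i/\rho_j$ not a root of unity for $i\ne j$, and let $Q_1,\dots,Q_l$ be polynomials. If $\sum_iQ_i(k)\rho_i^k=0$ for infinitely many $k\in\mathbb N$, then all the $Q_i$ are zero.
\end{itemize}

Let $X_N$ be the set of primitive Dirichlet characters $\chi$ whose conductor $N_\chi$ divides $N$, including the constant character $\mathbf 1$. They correspond bijectively to the $\varphi(N)$ characters of $(\mathbb Z/N\mathbb Z)^\times$, where $\varphi$ is Euler's function. We set $\chi(x)=0$ if $x$ is not an integer. The next lemma is known \cite{SW}.

\begin{lemma}\label{periodic}
The sequences $k\mapsto\chi(k/d)$, with $\chi\in X_N$ and $dN_\chi\mid N$, form a basis of the $N$-periodic sequences.
\end{lemma}

\begin{proof}
They are $N$-periodic, and there are $\sum_{d\mid N}\varphi(N/d)=N$ of them. For $b$ coprime to $N$, the substitution $k\mapsto bk$ multiplies $\chi(k/d)$ by $\chi(b)$. So a linear relation splits according to $\chi$. For fixed $\chi$ the sequences are independent, because $\chi(k/d)$ is first nonzero at $k=d$.
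\end{proof}

\subsection{Overview of linear algebra concepts}

Let $\Pi_\lambda$ be the spectral projector of $A$ at $\lambda$, with $\Pi_0=0$ if $A$ is invertible. By the Jordan decomposition, there are matrices $C_{\lambda,r}\in\mathbb C^{n\times m}$ such that
\begin{equation}\label{Jordan}
A^{k-1}B=A^{k-1}\Pi_0B+\sum_{\lambda\ne0}\sum_{r=0}^{n-1}k^r\lambda^kC_{\lambda,r},\qquad k\ge1,
\end{equation}
where $\lambda$ runs over the nonzero eigenvalues. The first term vanishes for $k>n$. By the Hautus test, \eqref{Kalman} holds if and only if $yB\neq0$ for every left eigenvector $y\in\mathbb C^{1\times n}$ of $A$.

\section{Well-posedness and duality relation}\label{S3}

For $0<\alpha<1$ the Caputo derivative is $\partial_t^\alpha x(t)=\Gamma(1-\alpha)^{-1}\frac d{dt}\int_0^t(t-s)^{-\alpha}(x(s)-x(0))\,ds$, and $\partial_t^1$ is the usual derivative. For $u\in L^\infty(0,T;U)$, system \eqref{sys} has a unique continuous solution, given by the Duhamel formula \cite{B}:
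\[
x_\alpha(T;x_{0,\alpha};u)=E_{\alpha,1}(T^\alpha A)x_{0,\alpha}+(\mathfrak L_Tu)(\alpha),\qquad
(\mathfrak L_Tu)(\alpha)=\int_0^T\mathcal K(\alpha,t)u(T-t)\,dt .
\]
Here $E_{\alpha,\beta}(z)=\sum_{k\ge0}z^k/\Gamma(k\alpha+\beta)$ is the Mittag-Leffler function, and
\[
\mathcal K(\alpha,t)=t^{\alpha-1}E_{\alpha,\alpha}(t^\alpha A)B=\sum_{k\ge1}\frac{t^{k\alpha-1}}{\Gamma(k\alpha)}A^{k-1}B .
\]
The kernel is continuous on $\mathfrak S\times(0,T]$ and bounded by $Ct^{\min\mathfrak S-1}$. Thus $\mathfrak L_T$ maps $L^\infty(0,T;U)$ into $C(\mathfrak S;H)$, and it is compact by the Arzel\`a--Ascoli theorem. Property \eqref{def} means that its range is dense. For finite $\mathfrak S$, this is exact simultaneous controllability.

The role of the Kalman matrix is played by the matrix measure
\[
Z=\sum_{k\ge1}A^{k-1}B\,\delta_k .
\]

\begin{lemma}\label{duality}
A row $\nu\in\mathcal M_c^{1\times n}$ supported in $\mathfrak S$ annihilates the range of $\mathfrak L_T$ if and only if
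\begin{equation}\label{conv}
\nu*Z=0 .
\end{equation}
Hence \eqref{sys} is controllable on $\mathfrak S$ if and only if \eqref{conv} has no nonzero solution supported in $\mathfrak S$. In particular, this property does not depend on $T$.
\end{lemma}

\begin{proof}
Put $\varrho=\nu*Z$, so that $|\varrho|((0,\beta])\le C\ee^{C\beta}$. By Fubini's theorem, $\nu$ annihilates the range if and only if
\[
\int d\nu(\alpha)\,\mathcal K(\alpha,t)=\int\frac{t^{\beta-1}}{\Gamma(\beta)}\,d\varrho(\beta)=0,\qquad 0<t<T .
\]
The function $w\mapsto\int\ee^{w\beta}\Gamma(\beta)^{-1}d\varrho(\beta)$ is entire. If it vanishes for real $w<\log T$, it vanishes on the imaginary axis, and $\varrho=0$ by uniqueness of Fourier transforms. The converse is immediate. The second assertion follows from the Hahn--Banach and Riesz theorems. Complex solutions may be allowed because $Z$ is real.
\end{proof}

\begin{remark}\label{cosets}
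Dilates of solutions of \eqref{conv} are solutions. Since $Z$ is carried by $\mathbb N$, so is the restriction of a finitely supported solution to a coset of $\mathbb Q_+$. For $\eta=\sum_q\eta_q\delta_q\in\mathcal D^{1\times n}$, expansion at $z=\infty$ gives
\begin{equation}\label{rational}
\eta*Z=0\quad\Longleftrightarrow\quad\sum_q\eta_q(z^qI-A)^{-1}B\equiv0 .
\end{equation}
\end{remark}

\section{Controllability analysis}\label{S4}

\subsection{Reduction to finitely supported solutions}

We first show that, for equations with finitely many dilations, a measure solution can be replaced by a finitely supported one.

\begin{proposition}\label{transfer}
Let $c:\mathbb N\to\mathbb C^{d\times d'}$ be finitely supported, let $O\subset(0,\infty)$ be open, and let $W\subset(0,\infty)$ be compact. Assume that a nonzero $\nu\in\mathcal M_c^{1\times d}$ is supported in $O$ and that $\nu*[c]$ vanishes on a neighborhood of $W$. Then there is a nonzero $\eta\in\mathcal M_c^{1\times d}$, supported in a finite subset of $O$, such that $\eta*[c]$ has no atom in $W$.
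\end{proposition}

\begin{proof}
We pass to the variable $x=\log\alpha$ and keep the names $\nu$, $O$, $W$. Convolution becomes additive, and we may assume $O\subset[-L,L]$. Fix $K\ge2$ such that $c(k)=0$ for $k>K$. For $g:\mathbb R\to\mathbb C^{1\times d}$, put
\[
\mathcal Tg(y)=\sum_{k\le K}g(y-\log k)\,c(k).
\]
Call $g$ a \emph{solution} if $g=0$ outside $O$ and $\mathcal Tg=0$ on $W$. Assume, for a contradiction, that the only finitely supported solution is $0$.

\medskip\noindent\emph{Step 1: many solutions satisfy a Bernstein inequality.}
Fix $\tau>0$ so small that $\nu*h$ is a solution for every continuous scalar $h$ supported in $[-\tau,\tau]$. Let $M\ge2$ be an integer and $Q$ a polynomial of degree less than $M$. Write $|Q|$ for the sum of the moduli of its coefficients. Define $h_Q$ by its Fourier transform
\[
\mathcal Fh_Q(z)=Q(z/M)\left(\frac{\sin(\tau z/(3M))}{\tau z/(3M)}\right)^{3M}.
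\]
Then $h_Q$ is of class $C^M$ and is supported in $[-\tau,\tau]$, so $g_Q=\nu*h_Q$ is a solution. We claim that there are constants $C$ and $\Lambda$, independent of $M$ and $Q$, such that
\begin{align}
|Q|&\le C(2\ee^L)^M\|g_Q\|_\infty,\label{lower}\\
\|g_Q^{(j)}\|_\infty&\le C(\Lambda M)^{j+1}\|g_Q\|_\infty,\qquad 0\le j\le M.\label{Bernstein}
\end{align}

Let $\nu_1$ be a nonzero component of $\nu$, and let $a$ be the first nonzero Taylor coefficient of $\mathcal F\nu_1$ at $0$. Take geometric means of moduli over the circle $|z|=M$. By Jensen's formula, the mean of $\mathcal F\nu_1$ is at least $|a|$, and that of the sine factor is at least $1$. The mean of $Q(z/M)$ is the Mahler measure of $Q$, which is at least $2^{-M}|Q|$. On this circle $|\mathcal Fg_Q|\le2L\ee^{LM}\|g_Q\|_\infty$, and \eqref{lower} follows.

For real $z$ with $|z|\ge M$, we have
\[
|\mathcal Fg_Q(z)|\le\|\nu\|\,|Q|\,(3/\tau)^{3M}|z/M|^{-2M}.
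\]
Choose $\Lambda\ge1$ with $\Lambda^2\ge2\ee^L(3/\tau)^3$. By \eqref{lower} and the trivial bound $|\mathcal Fg_Q|\le2L\|g_Q\|_\infty$ on $\mathbb R$,
\[
|\mathcal Fg_Q(z)|\le C\|g_Q\|_\infty\min\bigl\{1,(\Lambda M/|z|)^{2M}\bigr\},\qquad z\in\mathbb R .
\]
Multiplying by $|z|^j$ and integrating gives \eqref{Bernstein}.

\medskip\noindent\emph{Step 2: solutions are observable from a small set.}
We construct a finite union $E$ of intervals, of total length at most $1/(4\ee\Lambda d)$, such that
\begin{equation}\label{obs}
\|g\|_\infty\le C_E\sup_E|g|\qquad\text{for every bounded solution }g .
\end{equation}
Let $\omega\in\mathbb R^r$ be the vector of logarithms of the primes up to $K$. There is $D$ such that every $\log(k/k')$ with $k,k'\le K$ has the form $\omega\cdot b$, with $b\in\mathbb Z^r$ and $|b|\le D$. Let $0<\theta<1/4$. By Kronecker's theorem, there are numbers $\xi_1,\dots,\xi_r\ge1$ and a basis $v_1,\dots,v_r$ of $\mathbb R^r$ such that
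\[
\xi_i\omega-v_i\in\mathbb Z^r,\qquad D|v_i|<\theta .
\]
Set
\[
E=\{x\in[-L,L]:\operatorname{dist}(\xi_ix,\mathbb Z)<\theta\text{ for some }i\}.
\]
This is a finite union of intervals of positive length, with total length at most $4r(L+1)\theta$. We fix $\theta$ so that this bound is at most $1/(4\ee\Lambda d)$.

Join two points of $O\setminus E$ if they differ by $\log(k/k')$ for some $k,k'\le K$. A path starting at $x$ visits points $x+\omega\cdot b$, where $b\in\mathbb Z^r$ starts at $0$ and moves by at most $D$ at each step. The real number $\xi_ix+v_i\cdot b$ is congruent to $\xi_i(x+\omega\cdot b)$ modulo $1$. It therefore stays at distance at least $\theta$ from $\mathbb Z$, while it moves by less than $\theta$ at each step. So it never crosses an integer, and $|v_i\cdot b|<1$ for all $i$. Since the $v_i$ form a basis, the connected component $S$ of $x$ lies in $x+\Phi$, where $\Phi$ is a finite set independent of $x$.

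Put $W_S=W\cap(S+\{\log k:k\le K\})$. By our assumption, the linear map $\gamma\mapsto(\mathcal T\gamma)|_{W_S}$ is injective on functions supported in $S$. Up to translation, this map is determined by the pair $(S-x,W_S-x)$, which takes finitely many values. Hence
\[
\max_S|\gamma|\le C\max_{W_S}|\mathcal T\gamma|
\]
with $C$ independent of $S$. If $y\in W_S$ and $k\le K$, then $y-\log k$ lies in $S$, in $E$, or outside $O$. For a solution $g$, this gives $\mathcal T(g1_S)=-\mathcal T(g1_E)$ on $W_S$. Taking $\gamma=g1_S$ for each component $S$ proves \eqref{obs}.

\medskip\noindent\emph{Step 3: conclusion.}
Let $I_1,\dots,I_J$ be the intervals of $E$, with lengths $\ell_i>0$, and put $j_i=\lceil2\ee\Lambda M\ell_i\rceil$. For large $M$,
\[
d\sum_ij_i\le M/2+dJ<M .
\]
Hence there is $Q\ne0$ such that, for each $i$, the derivatives of $g_Q$ of order less than $j_i$ vanish at the midpoint of $I_i$. By \eqref{lower}, $g_Q\ne0$. Taylor's formula, \eqref{Bernstein} and $j!\ge(j/\ee)^j$ give
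\[
\sup_{I_i}|g_Q|\le C\Lambda M\Bigl(\frac{\ee\Lambda M\ell_i}{j_i}\Bigr)^{j_i}\|g_Q\|_\infty\le C\Lambda M\,2^{-j_i}\|g_Q\|_\infty .
\]
Each $j_i$ grows linearly with $M$, whereas $E$ and $C_E$ are fixed. This contradicts \eqref{obs} for large $M$.
\end{proof}

We can now treat infinite sums. No growth condition on the sequences is needed.

\begin{theorem}\label{indep}
Let $f_1,\dots,f_d:\mathbb N\to\mathbb C$. Assume that no nontrivial linear combination of them vanishes at all sufficiently large primes. If $\nu_0,\dots,\nu_d\in\mathcal M_c$ and
\[
\nu_0+\nu_1*[f_1]+\dots+\nu_d*[f_d]=0,
\]
then $\nu_0=\dots=\nu_d=0$.
\end{theorem}

\begin{proof}
Suppose that $\nu=(\nu_1,\dots,\nu_d)\ne0$, and put $f=(f_1,\dots,f_d)^\top$. After a dilation, $\nu_0,\dots,\nu_d$ are supported in an interval $O=(1,R)$. By hypothesis, the values of $f$ at the primes beyond any given bound span $\mathbb C^d$. So we can choose primes $p_1,\dots,p_d$ such that
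\[
p_1>R,\qquad p_{j+1}>Rp_j,\qquad f(p_1),\dots,f(p_d)\text{ is a basis of }\mathbb C^d .
\]
Let $c$ be the truncation of $f$ to $k\le2Rp_d$. Then $\nu*[c]$ vanishes on $(R,2Rp_d)$, which is a neighborhood of $W=[p_1,Rp_d]$. Proposition \ref{transfer} gives a nonzero finitely supported $\eta$ in $(1,R)$ such that
\begin{equation}\label{atoms}
\sum_k\eta(\{y/k\})f(k)=0,\qquad y\in W .
\end{equation}

Fix a coset $t\mathbb Q_+$ that meets $\supp\eta$. For $q$ in this coset, let $e_j(q)$ be the exponent of $p_j$ in $q/t$. Choose $q\in t\mathbb Q_+\cap\supp\eta$ for which
\[
\bigl(e_d(q),\dots,e_1(q),-q\bigr)
\]
is lexicographically largest. Fix $j$, and take $y=p_jq\in W$ in \eqref{atoms}.

Suppose that $q'=y/k$ belongs to $\supp\eta$. Then $k<Rp_j$, so $e_i(q')=e_i(q)$ for $i>j$. Maximality gives $e_j(q')\le e_j(q)$, which forces $k=p_jk'$ with $k'\in\mathbb N$. Since $k'<R<p_1$, the point $q'=q/k'$ has the same exponents $e_1,\dots,e_d$ as $q$. Maximality now gives $k'=1$.

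Thus \eqref{atoms} reduces to $\eta(\{q\})f(p_j)=0$. This holds for every $j$, so $\eta(\{q\})=0$, a contradiction. Hence $\nu=0$, and then $\nu_0=0$.
\end{proof}

\subsection{The arithmetic Kalman matrix}

The nonzero eigenvalues of $A$ generate a finitely generated subgroup of $\mathbb C^*$. Write it as the direct product of the group of $N$-th roots of unity, for some $N$, and a torsion-free group $G$. Accordingly, $\lambda=\zeta_\lambda\rho_\lambda$ with $\zeta_\lambda^N=1$ and $\rho_\lambda\in G$. Lemma \ref{periodic} defines numbers $c_\lambda(\chi,d)$ by
\[
\zeta_\lambda^k=\sum_{\chi\in X_N}\ \sum_{d:\ dN_\chi\mid N}c_\lambda(\chi,d)\,\chi(k/d).
\]
For $0\le r<n$, $\rho\in G$ and $\chi\in X_N$, put
\[
P_0=\sum_{k=1}^nA^{k-1}\Pi_0B\,\delta_k,\qquad
P_{r,\rho,\chi}=\sum_{\substack{\lambda\neq0,\ dN_\chi\mid N\\ \rho_\lambda^d=\rho}}c_\lambda(\chi,d)\,d^r\,C_{\lambda,r}\,\delta_d .
\]

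\begin{definition}
The \emph{arithmetic Kalman matrix} $P$ is obtained by placing $P_0$ and the finitely many nonzero blocks $P_{r,\rho,\chi}$ side by side. It is a matrix over $\mathcal D$ with $n$ rows.
\end{definition}

\begin{proposition}\label{reduction}
For $\nu\in\mathcal M_c^{1\times n}$, one has $\nu*Z=0$ if and only if $\nu*P=0$.
\end{proposition}

\begin{proof}
Put $f_{r,\rho,\chi}(l)=l^r\rho^l\chi(l)$. Insert the expansion of $\zeta_\lambda^k$ in \eqref{Jordan} and substitute $k=dl$. This gives
\[
Z=P_0+\sum_{r,\rho,\chi}P_{r,\rho,\chi}*[f_{r,\rho,\chi}].
\]
The result follows from Theorem \ref{indep}, applied to each column of $\nu*Z$, once its hypothesis is checked.

Suppose that a finite sum $\sum a_{r,\rho,\chi}f_{r,\rho,\chi}$ vanishes at all large primes, and let $b$ be coprime to $N$. By Dirichlet's theorem, the sequence
\[
l\mapsto\sum_{r,\rho}\Bigl(\sum_\chi a_{r,\rho,\chi}\chi(b)\Bigr)l^r\rho^l
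\]
has infinitely many zeros. Since $G$ is torsion-free, the Skolem--Mahler--Lech theorem gives $\sum_\chi a_{r,\rho,\chi}\chi(b)=0$ for all $r$ and $\rho$. As $b$ is arbitrary, the independence of characters shows that all the coefficients vanish.
\end{proof}

\subsection{Controllability on a prescribed range of orders}

\begin{theorem}\label{finite}
Let $O$ be a relatively open subset of $(0,1]$. System \eqref{sys} is controllable on every compact subset of $O$ if and only if it is controllable on every finite subset of $O\cap\mathbb Q$.
\end{theorem}

\begin{proof}
Necessity is clear. Conversely, suppose that \eqref{conv} has a nonzero solution $\nu$ with compact support in $O$. After a dilation by a factor slightly less than $1$, the support lies in an open set $O'\subset O\cap(0,1)$ that is bounded away from $0$. By Proposition \ref{reduction}, $\nu*P=0$.

Apply Proposition \ref{transfer} to $[c]=P$ and $O'$, with a compact set $W$ containing $kO'$ for all $k\in\supp P$. We obtain a nonzero finitely supported $\eta$ in $O'$ with $\eta*P=0$, and hence $\eta*Z=0$. By Remark \ref{cosets}, we may assume that $\eta$ is carried by one coset of $\mathbb Q_+$. A dilation by a suitable factor close to $1$ moves its support into $O'\cap\mathbb Q$. Lemma \ref{duality} completes the proof.
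\end{proof}

\begin{definition}
The \emph{critical ratio} $\mathfrak r(A,B)$ is the infimum of $\max F/\min F$ over the finite sets $F\subset(0,1]$ on which \eqref{sys} is not controllable. It is $\infty$ if there is no such set.
\end{definition}

\begin{corollary}\label{ratio}
Let $0<a<b\le1$. System \eqref{sys} is controllable on $[a,b]$ if $b/a<\mathfrak r(A,B)$, and it is not if $b/a>\mathfrak r(A,B)$.
\end{corollary}

\begin{proof}
In the first case, apply Theorem \ref{finite} to a slightly larger, relatively open interval. In the second case, dilate a finitely supported solution of \eqref{conv} into $(a,b)$.
\end{proof}

\begin{remark}
The same threshold governs the mean-square notion of approximate simultaneous controllability defined in \cite{BEM}. If $b/a<\mathfrak r(A,B)$, the range of $\mathfrak L_T$ is dense in $L^2([a,b],H;\mu)$ for every Borel probability measure $\mu$. If $b/a>\mathfrak r(A,B)$, density fails for the uniform law. Indeed, convolving the above solution with a smooth bump supported near $1$ gives a nonzero solution with a bounded density.
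\end{remark}

The Kalman condition always tolerates some uncertainty in the order.

\begin{proposition}\label{small}
If $\rank[B\;\;AB\;\cdots\;A^{\kappa-1}B]=n$, then $\mathfrak r(A,B)\ge\kappa/(\kappa-1)$, with the value $\infty$ for $\kappa=1$. For a single-input chain of $n\ge2$ integrators, $\mathfrak r(A,B)=n/(n-1)$.
\end{proposition}

\begin{proof}
Let $\eta\neq0$ be a finitely supported solution of \eqref{conv}, with smallest atom $a$ and largest atom $b$. Suppose that $b/a<\kappa/(\kappa-1)$, and let $k\le\kappa$. If $ka=k'\alpha$ with $k'\in\mathbb N$ and $\alpha\in[a,b]$, then $k'\le k$. The case $k'<k$ is impossible, since it gives $\alpha/a\ge k/(k-1)\geq\kappa/(\kappa-1)$. So the atom of $\eta*Z$ at $ka$ is $\eta(\{a\})A^{k-1}B$. These atoms vanish for all $k\le\kappa$, whence $\eta(\{a\})=0$, a contradiction.

For the chain, the entries of $(zI-A)^{-1}B$ are $z^{-1},\dots,z^{-n}$. By \eqref{rational}, the identity $(z^{n-1})^{-n}=(z^n)^{-(n-1)}$ gives a solution supported in $\{n-1,n\}$, which we dilate into $(0,1]$.
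\end{proof}

\subsection{Controllability for all orders}

\begin{definition}
A \emph{resonance} of $(A,B)$ is an identity \eqref{resonance} with finitely many terms, and at least one. Here the $\lambda_j$ are nonzero eigenvalues of $A$, the $y_j\ne0$ are corresponding left eigenvectors, and the pairs $(q_j,\lambda_j)$ are distinct.
\end{definition}

For example, a single-input pair with eigenvalues $\lambda$, $-\lambda$ and $\lambda^2$, where $\lambda\neq0$, always has a resonance, because
\[
\frac1{z-\lambda}-\frac1{z+\lambda}-\frac{2\lambda}{z^2-\lambda^2}\equiv0 .
\]

\begin{theorem}\label{main}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] System \eqref{sys} is controllable on every compact set $\mathfrak S\subset(0,1]$.
\item[(ii)] $\rank\widehat P(s)=n$ for some $s\in\mathbb C$.
\item[(iii)] The pair $(A,B)$ has no resonance, and
\begin{equation}\label{nil}
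\rank\sum_{k=1}^nk^{-s}A^{k-1}\Pi_0B=\rank\Pi_0\qquad\text{for some }s\in\mathbb C .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{duality} and dilation, (i) says that \eqref{conv} has no nonzero solution in $\mathcal M_c^{1\times n}$. Proposition \ref{reduction} and Lemma \ref{ranklemma} show that this is equivalent to (ii). They also show that (i) fails if and only if \eqref{conv} has a nonzero solution $\eta\in\mathcal D^{1\times n}$.

Note that $P_0=\Pi_0Z$. Apply Lemma \ref{ranklemma} to $YP_0$, where the rows of $Y$ form a basis of the row space of $\Pi_0$. We find that \eqref{nil} fails if and only if there is such a solution with $\eta=\eta\Pi_0$.

\emph{(i) implies (iii).} Condition \eqref{nil} holds by the last observation. By \eqref{rational}, a resonance would give the solution $\eta=\sum_jy_j\delta_{q_j}$. This solution is nonzero, because eigenvectors for distinct eigenvalues are independent.

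\emph{(iii) implies (i).} Suppose that $\sum_q\eta_q(z^qI-A)^{-1}B\equiv0$ with $\eta\ne0$. Split this sum according to $I=\Pi_0+(I-\Pi_0)$. The first part has no pole outside $0$, the second has no pole at $0$, and both vanish at infinity. So both are zero, and \eqref{nil} gives $\eta\Pi_0=0$.

Let $r\ge0$ be the largest integer for which some row
\[
w_{q,\lambda}=\eta_q\Pi_\lambda(A-\lambda I)^r,\qquad\lambda\ne0,
\]
is nonzero. The nonzero $w_{q,\lambda}$ are left eigenvectors, and
\[
\eta_q\Pi_\lambda(z^qI-A)^{-1}=\sum_{l=0}^r\frac{\eta_q\Pi_\lambda(A-\lambda I)^l}{(z^q-\lambda)^{l+1}} .
\]
At a point $z_0\ne0$, the coefficient of $(z-z_0)^{-r-1}$ in our identity therefore gives
\[
\sum_{(q,\lambda):\ z_0^q=\lambda}(q\lambda)^{-r-1}w_{q,\lambda}B=0 .
\]
These equations say that all the residues of
\[
\sum_{q,\lambda}\frac{(q\lambda)^{-r}w_{q,\lambda}B}{z^q-\lambda}
\]
vanish. This function has at most simple poles and vanishes at infinity, so it is zero. We have found a resonance, contrary to (iii).
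\end{proof}

The next sufficient condition is proved by the Mirsky--Newman argument from the theory of covering congruences.

\begin{corollary}\label{generic}
Assume \eqref{Kalman}. Assume also that $A\Pi_0=0$, and that no quotient of two distinct nonzero eigenvalues of $A$ is a root of unity. Then \eqref{sys} is controllable on every compact subset of $(0,1]$.
\end{corollary}

\begin{proof}
Condition \eqref{nil} reduces to the Hautus test at $0$. Suppose that there is a resonance. The poles of each term lie in a single coset of the group of all roots of unity in $\mathbb C^*$. The terms attached to each coset sum to zero separately, so we may assume that only one coset occurs. All the quotients $\lambda_i/\lambda_j$ with $q_i=q_j$ are then roots of unity. By hypothesis, the $q_j$ are therefore distinct. If $q_j$ is the smallest, the coefficient of $z^{-q_j}$ at infinity gives $y_jB=0$. This contradicts the Hautus test.
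\end{proof}

In the opposite direction, too many roots of unity always cause an obstruction.

\begin{corollary}\label{many}
Assume that, for some $N$, more than $m\varphi(N)$ distinct eigenvalues of $A$ are $N$-th roots of unity. Then \eqref{sys} is not controllable on some finite set of orders.
\end{corollary}

\begin{proof}
Let $y_j$ be left eigenvectors for these eigenvalues. By Lemma \ref{periodic},
\[
y_jZ=\sum_{\chi\in X_N}R_{j,\chi}*[\chi],\qquad R_{j,\chi}\in\mathcal D^{1\times m}.
\]
The rows $(R_{j,\chi})_\chi$ have length $m\varphi(N)$, so they satisfy a nontrivial relation with coefficients $\gamma_j\in\mathcal D$. Then $\sum_j\gamma_jy_j$ is a nonzero finitely supported solution of \eqref{conv}.
\end{proof}

\begin{remark}
Since $\liminf\varphi(N)/N=0$, every arc of the unit circle centered at $-1$ contains more than $m\varphi(N)$ roots of unity of order dividing $N$, for some $N$. Hence confining the spectrum to a small neighborhood of $-1$ does not make \eqref{Kalman} sufficient in all dimensions. A negative real spectrum does, by Corollary \ref{generic}.
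\end{remark}

\subsection{Orders accumulating at zero}

For the uniform law on $(0,1)$, there is an obstruction that requires no arithmetic relation between the eigenvalues.

\begin{proposition}\label{zero}
Assume that $A$ has more than $2m$ distinct eigenvalues of modulus $1$. Then there is a nonzero $\psi\in L^2(0,1;\mathbb C^{1\times n})$ such that
\[
\int_0^1\psi(\alpha)\,x_\alpha(T;0;u)\,d\alpha=0\qquad\text{for all }T>0\text{ and }u\in L^\infty(0,T;U),
\]
the integral being absolutely convergent. In particular, the square-integrable reachable states are not dense in $L^2(0,1;H)$.
\end{proposition}

\begin{proof}
Take $2m+1$ such eigenvalues $\lambda_j=\ee^{2\pi i\theta_j}=\ee^{-2\pi i\theta_j'}$, with $\theta_j,\theta_j'\in(0,1]$. Let $y_j$ be corresponding left eigenvectors, and put $v_j=\lambda_j^{-1}y_jB$. For $1<\re s<2$, the polylogarithm $\Li_s(\lambda)=\sum_{k\geq1}\lambda^kk^{-s}$ satisfies Hurwitz's formula \cite[\S\S25.4, 25.13]{NIST}:
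\[
\Li_s(\lambda_j)=\frac{\Gamma(1-s)}{(2\pi)^{1-s}}\Bigl(\ee^{i\pi(1-s)/2}\zeta(1-s,\theta_j)+\ee^{-i\pi(1-s)/2}\zeta(1-s,\theta_j')\Bigr),
\]
where $\zeta(\cdot,\theta)$ is the Hurwitz zeta function.

Let $\mathcal H$ be the integral domain of holomorphic functions of polynomial growth on $\re s<3/2$. Let $\vartheta$ be the least of the $\theta_j$ and $\theta_j'$. For $\vartheta\le\theta\le1$, the function $s\vartheta^{-s}\zeta(1-s,\theta)$ belongs to $\mathcal H$. This follows from the defining series for $\re s\le-1$, and from the polynomial growth of $\zeta(\cdot,\theta)$ in vertical strips. The $2m+1$ rows
\[
s\vartheta^{-s}\bigl(\zeta(1-s,\theta_j)v_j,\ \zeta(1-s,\theta_j')v_j\bigr)\in\mathcal H^{1\times2m}
\]
are linearly dependent. So there are $a_j\in\mathcal H$, not all zero, such that
\begin{equation}\label{Lirel}
\sum_ja_j(s)\Li_s(\lambda_j)v_j=0,\qquad1<\re s<3/2 .
\end{equation}
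After division by a common power of $s-2$, the $a_j$ belong to the Hardy space $H^2$ of the half-plane $\re s<3/2$. By the Paley--Wiener theorem,
\[
a_j(s)=\int_0^1\alpha^{-s}\psi_j(\alpha)\,d\alpha,\qquad\psi_j(\alpha)/\alpha\in L^2(0,1).
\]

Put $\psi=\sum_j\psi_jy_j\ne0$ and $F(t)=\int_0^1\psi(\alpha)\mathcal K(\alpha,t)\,d\alpha$. For $w>0$,
\[
\Psi(w):=\int_0^\infty\exp(-\ee^wt)F(t)\,dt=\sum_jv_j\sum_{k\ge1}\lambda_j^k\int_0^1\psi_j(\alpha)\ee^{-k\alpha w}\,d\alpha .
\]
All sums and integrals converge absolutely, because $\sum_k\ee^{-k\alpha w}\le1/(\alpha w)$. On the line $\re s=5/4$, the integral $\int_0^\infty w^{s-1}\Psi(w)\,dw$ can also be computed termwise, since $\alpha^{-5/4}\psi_j\in L^1(0,1)$. It equals $\Gamma(s)$ times the left-hand side of \eqref{Lirel}, so it vanishes. Hence $\Psi=0$ and $F=0$ almost everywhere. Fubini's theorem gives the result.
\end{proof}

For example, a controllable single-input pair with spectrum $\{-1,\ee^{3i},\ee^{-3i}\}$ is controllable on $[a,1]$ for every $a\in(0,1)$, by Corollary \ref{generic}. Yet it is not approximately controllable in mean square for the uniform law on $(0,1)$.

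\section{Some examples}\label{S5}

Below, $\chi_3$ and $\chi_4$ are the nontrivial characters modulo $3$ and $4$. The measure $Z$ is read off from the expansion $(zI-A)^{-1}B=\sum_{k\geq1}A^{k-1}Bz^{-k}$.

\subsection{The third-order Butterworth filter}

Let $(A,B)$ be a controllable single-input pair with characteristic polynomial $(z+1)(z^2+z+1)$. The entries of $(zI-A)^{-1}B$ form a basis of the strictly proper rational functions with this denominator. We may therefore choose coordinates in which they are
\[
\frac1{z+1}=\frac1{z-1}-\frac2{z^2-1},\qquad
\frac{z+2}{z^2+z+1}=\frac1{z-1}-\frac3{z^3-1},\qquad
\frac z{z^2+z+1}.
\]
Then
\[
Z=\bigl((\delta_1-2\delta_2)*[\mathbf 1],\ (\delta_1-3\delta_3)*[\mathbf 1],\ [\chi_3]\bigr)^\top .
\]
By Theorem \ref{indep}, equation \eqref{conv} is equivalent to
\[
\nu_3=0,\qquad\nu_1*(\delta_1-2\delta_2)+\nu_2*(\delta_1-3\delta_3)=0 .
\]
The solution $\nu_1=\delta_\alpha-3\delta_{3\alpha}$, $\nu_2=2\delta_{2\alpha}-\delta_\alpha$ gives \eqref{law}.

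Conversely, consider a nonzero finitely supported solution. By Remark \ref{cosets}, we may take it carried by $\mathbb Q_+$. Its components are then Laurent polynomials in the independent variables $\delta_p$, with $p$ prime. By unique factorization, $\nu_1$ is a nonzero multiple of $\delta_1-3\delta_3$. The quotient of the largest atom by the smallest is multiplicative under convolution, so it is at least $3$ for $\nu_1$. Thus $\mathfrak r(A,B)=3$, and the infimum is attained. The filter is controllable on $[a,b]\subset(0,1]$ if and only if $b<3a$.

\subsection{The harmonic oscillator}

Let $A=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $B=\begin{pmatrix}1\\0\end{pmatrix}$, the pair underlying \cite[Example 1]{BEM}. The quotient of the eigenvalues is $-1$, so Corollary \ref{generic} does not apply. Here $(zI-A)^{-1}B=(z,1)^\top/(z^2+1)$, and
\[
Z=\bigl([\chi_4],\ (\delta_2-2\delta_4)*[\mathbf 1]\bigr)^\top .
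\]
By Theorem \ref{indep}, equation \eqref{conv} gives $\nu_1=0$ and $\nu_2*(\delta_2-2\delta_4)=0$, hence $\nu=0$. The oscillator is controllable on every compact subset of $(0,1]$.

\subsection{The linearized fractional R\"ossler system}

With the nominal parameters used in \cite{BEM},
\[
A=\begin{pmatrix}0&-1&-1\\1&0.34&0\\0.4&0&-4.5\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad\det[B\;\;AB\;\;A^2B]=1 .
\]
The characteristic polynomial $z^3+4.16z^2-0.13z+4.364$ changes sign on $(-4.42,-4.40)$. Its other two roots thus have sum in $(0.24,0.26)$ and product in $(0.98,1)$. They form a conjugate pair $\lambda,\bar\lambda$ of modulus less than $1$. So, up to inversion, only the quotient $\xi=\lambda/\bar\lambda$ could be a root of unity.

In that case $-\xi$ would be a root of unity in a number field of degree at most $6$, hence of order at most $18$. This would give $\xi=-1$ or $|1+\xi|^2\ge4\sin^2(\pi/18)>0.12$. However,
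\[
0<|1+\xi|^2=\frac{(\lambda+\bar\lambda)^2}{|\lambda|^2}<0.07 .
\]
By Corollary \ref{generic}, the system is controllable on every compact subset of $(0,1]$.

\section{Conclusion}\label{S6}

We have characterized the pairs $(A,B)$ for which one open-loop control steers a Caputo system approximately, and uniformly over any compact set of orders in $(0,1]$. Apart from a rank condition at the eigenvalue $0$, the only obstructions are the resonances \eqref{resonance}. On a given interval $[a,b]$, the critical ratio decides controllability except when $b/a=\mathfrak r(A,B)$. We have not settled this borderline case in general. For laws whose support reaches the order $0$, we have given an obstruction but no complete criterion.

\end{document}
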